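# Multi-Organizational Scheduling: The Approximability of Individual Rationality

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multi-organizational scheduling, organizations pool their identical machines, each contributing at least one. A schedule is *individually rational* if no organization does worse than it could on its own. Chen, Durand, and Hatschka [2025] proved that minimizing the sum of completion times under this constraint is NP-hard. We determine how well this problem can be approximated.

On $m$ machines, not cooperating at all is an $m$-approximation, and we show that the ratio $m^{1-\delta}$ is NP-hard to achieve for every $\delta>0$. The picture reverses if every organization tolerates a loss by a factor $1+\varepsilon$. For every fixed $\varepsilon>0$, we give a polynomial-time algorithm that respects this tolerance and comes within a factor $1+\varepsilon$ of the best individually rational schedule. The numbers of organizations and machines are part of the input. Each organization, and the system as a whole, may choose between the makespan and a weighted sum of completion times, provided that the processing times or the weights are encoded in unary.

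## 1 Introduction

Organizations that own computing clusters can often finish their work sooner by sharing them. Multi-organizational scheduling (MOS) asks how much of this gain can be realized without harming any participant [Pascual et al., 2009]. Chen et al. [2025] formalize "no harm" as *individual rationality*: every organization must do at least as well as in an optimal schedule of its jobs on its own machines. They show that the resulting decision problem is $\Theta_2^{\mathrm P}$-complete for the makespan and NP-complete for the sum of completion times. The latter optimization problem is called $C_\Sigma$-MOS.

These results leave open whether an efficient algorithm can secure most of the benefit of cooperation. For the makespan, individual rationality gives each job a deadline, and approximation algorithms are known. For the sum of completion times, it gives each organization a *budget*, which can be divided among its jobs in many ways. The number of budgets grows with the input.

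**Main contributions.** We show that approximability depends on whether individual rationality has to hold exactly.

- *Exact individual rationality.* Unless P = NP, $C_\Sigma$-MOS has no polynomial-time $m^{1-\delta}$-approximation for any $\delta>0$, even on unary input (Theorem 1). Not cooperating achieves the ratio $m$.
- *An approximation scheme.* If each organization accepts a factor $1+\varepsilon$, then the ratio $1+\varepsilon$ is achievable in polynomial time for every fixed $\varepsilon$ (Corollary 1). This holds for every mixture of makespans and weighted sums as local and global objectives, if the processing times or the weights are unary. Differing local and global objectives are among the directions that Chen et al. leave open.
- *Arbitrary budgets.* The scheme follows from our main result, Theorem 2. For weighted sums and unary processing times, it meets *any* feasible vector of budgets up to a factor $1+\varepsilon$. It is thus an approximation scheme for multi-agent scheduling with up to $m$ agents on $m$ identical machines.

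We also determine the worst-case loss against the unconstrained optimum. Table 1 gives an overview. Two auxiliary lemmas, marked (⋆), are proved in the appendix.

| $C_\Sigma$-MOS | Exact | Tolerance $1+\varepsilon$ |
|---|---|---|
| Worst-case ratio to the unconstrained optimum | $m$ [P1] | $1+1/\varepsilon$ [P2] |
| Polynomial-time ratio to the best individually rational schedule | $m$ [P1]; $m^{1-\delta}$ is NP-hard [T1] | $1+\varepsilon$ [C1] |

*Table 1: Results for the unweighted sum of completion times. The value $1+1/\varepsilon$ is a supremum over all $m$.*

**Related work.** Pascual et al. [2009] and Dutot et al. [2011] give constant-factor approximations of the global makespan for parallel jobs. Cohen et al. [2011] consider both local objectives, again with the makespan as global objective. Cordeiro et al. [2011] and Ooshita et al. [2012] allow organizations to lose a bounded factor. The latter bound the resulting loss in makespan by $1+1/\varepsilon$, and the upper bound in Proposition 2 carries this over to our objectives.

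The closest earlier result is by Durand and Pascual [2021]. When all objectives are makespans, they obtain a $(1+\varepsilon)$-approximation in which each organization loses at most a factor $1+\varepsilon$. Sum objectives are common in multi-agent scheduling [Agnetis et al., 2014], and general multi-budget techniques handle a constant number of budgets [Grandoni et al., 2014]. We know of no earlier scheme for our setting with an unbounded number of sum budgets.

We use geometric rounding and the postponement of large jobs as in single-objective schemes [Hochbaum and Shmoys, 1987; Afrati et al., 1999; Skutella and Woeginger, 2000]. Our rounding lemma builds on Beck and Fiala [1981] and Karp et al. [1987]. The triplet and integer organizations in our reduction adapt a gadget of Chen et al. [2025].

## 2 Preliminaries

Let $[z]=\{1,\dots,z\}$. An instance $I$ has organizations $O_1,\dots,O_k$. Organization $O_i$ owns $m_i\ge1$ machines and a non-empty set $J_i$ of sequential, non-preemptive jobs. Job $j$ has a positive integer processing time, or *size*, $p_j$. All machines are identical. We write $J_0$ for the set of all $n$ jobs and $m=m_0=\sum_{i\in[k]}m_i$. Note that $k\le m$.

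**Objectives.** A schedule determines a vector $C$ of completion times. Each $i\in\{0,\dots,k\}$ has an objective $f_i$, where $f_0$ is the global one. It is either the *makespan* $\max_{j\in J_i}C_j$ or a *sum* $\sum_{j\in J_i}w_{ij}C_j$ with positive integer weights. For a makespan we set $w_{ij}=1$. Let $\mathrm{OPT}_i$ be the minimum of $f_i$ over all schedules of $J_i$ on $m_i$ machines. In particular, $\mathrm{OPT}_0$ is the unconstrained optimum.

**Individual rationality.** For $\alpha\ge1$, a schedule is *$\alpha$-individually rational* ($\alpha$-IR) if $f_i(C)\le\alpha\,\mathrm{OPT}_i$ for all $i\in[k]$. We write IR for 1-IR.

**Example 1.** Let all objectives be unweighted sums, and let $K$ be a multiple of $m$. Each of $m$ organizations owns one machine. One of them owns $K$ unit jobs, and each other owns one job of size $K$. In an IR schedule the jobs of size $K$ start at time 0, so the cost is at least $K^2/2$. Spreading the unit jobs evenly and running them first is $(1+1/m)$-IR and costs $K^2/(2m)+O(mK)$.

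**Central problems.**

> **$C_\Sigma$-MOS**
> **Input:** An instance in which all objectives are unweighted sums.
> **Task:** Find an IR schedule that minimizes $f_0$.

> **Budget-MOS**
> **Input:** An instance and positive rational budgets $B_0,\dots,B_k$, where $B_i\ge\mathrm{OPT}_i$ for every organization $O_i$ whose objective is the makespan.
> **Task:** Find a schedule with $f_i(C)\le B_i$ for all $i$, if one exists.

**Remarks.** Without organizations, list scheduling in order of non-decreasing size minimizes the unweighted sum [Conway et al., 1967]. The makespan and the weighted sum have polynomial-time approximation schemes on any number of identical machines [Hochbaum and Shmoys, 1987; Skutella and Woeginger, 2000].

## 3 Exact Individual Rationality

We begin with the guarantee obtained without cooperation.

**Proposition 1.** *For $C_\Sigma$-MOS, the union of optimal local schedules costs at most $m\cdot\mathrm{OPT}_0$. No smaller factor can be guaranteed by IR schedules.*

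*Proof.* Take an optimal unconstrained schedule with completion times $C_j$. Let each organization run its jobs on one of its machines in order of $C_j$. At most $mC_j$ work is completed by time $C_j$, so job $j$ now finishes by $mC_j$. Example 1 gives tightness as $K\to\infty$. ∎

Efficient algorithms can do little better, even when compared with the best IR schedule.

**Theorem 1.** *For every $\delta>0$, it is NP-hard to approximate $C_\Sigma$-MOS within $m^{1-\delta}$. This holds for unary input with at most four machines per organization.*

*Proof.* We reduce from 3-Partition. We are given integers $x_1,\dots,x_{3q}$ strictly between $B/4$ and $B/2$ with sum $qB$, and ask for a partition into triplets of sum $B$. This is NP-hard for unary input [Garey and Johnson, 1979]. Set
$$D=2B,\quad L=6D,\quad c=q+2,\quad E=18q+10,\quad N=(64Ec^2D^2)^{\lceil1/\delta\rceil},$$
$$m=N+7q+3,\quad K=120mND,\quad \eta=\frac{cD}{2N},\quad X=(N-2c)\eta .$$
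We use rational sizes. Multiplying them by $K$ gives polynomially bounded integers.

A *big job with offset $v$* has size $L+v$. An organization *with offsets $(v_1,\dots,v_r)$* owns $r$ machines, $r$ big jobs with these offsets (its *leaders*), and $r$ big jobs with offset $D$ (its *followers*). We create:

- for each $i\in[N]$, a *chain* organization with the single offset $v_i=-D+iD/N$;
- $q$ *triplet* organizations with offsets $(-D,B,B,B)$;
- one *absorbing* organization with offsets $(-D,D)$;
- for each $x_l$, an *integer* organization with one machine and one big job, of offset $x_l$;
- a *customer* with one machine and $KX$ jobs of size $1/K$.

There are $m$ machines. An organization with offsets $(v_1,\dots,v_r)$ is satisfied exactly if the start times of its jobs sum to at most $rL+v_1+\dots+v_r$. The integer jobs must start at time 0.

*Intuitively, the customer dominates the cost, and it can use a machine early only if the organizations on that machine have slack. The chain spreads slack over almost all machines. It creates enough slack for all of the customer's jobs only if a partition exists.*

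**Claim 1.1.** *If a partition exists, then some IR schedule costs at most $Kc^2D^2/(2N)$.*

*Proof.* Place every leader and every integer job on a separate machine of its owner. Place the followers as follows.

- For $i>c$, the follower of chain organization $i$ goes behind the leader of chain organization $i-c$. Organization $i$ gains $2\eta$.
- The followers of the first $c$ chain organizations go on the customer's machine and behind the $q+1$ leaders of offset $-D$.
- The last $c$ chain leaders have offsets at most 0. Behind them go the two followers of the absorbing organization and one follower of each triplet organization.
- The other three followers of each triplet organization go behind the integer jobs of one triplet of the partition.

Now insert $K\eta$ customer jobs at the front of each machine of the chain organizations $c+1,\dots,N-c$. This delays only chain organizations $i>c$, each by at most $2\eta$ in total. The customer's jobs finish by $\eta\le X/2$, whereas their local average is at least $X/2$. So the schedule is IR.

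There are at most $2m$ big jobs, and they finish by $15D$. The cost is therefore at most $KX\eta+30mD\le Kc^2D^2/(2N)$. ⋄

From now on, suppose that no partition exists, and fix an IR schedule. The *depth* of a big job is the number of big jobs before it on its machine. The *predecessor* of a job of depth 1 is the big job before it.

An organization with $r\le4$ offsets has total depth at most $r$, because $(r+1)(L-D)>rL+B$. The numbers $r$ sum to $R=N+4q+2$. There are $m+R-1$ big jobs, so at least $R-1$ of them have positive depth. This has two consequences.

- At most one chain organization is *lucky*, meaning that both of its jobs have depth 0. The others are *ordinary*: they have one job of depth 0 and one of depth 1.
- If a lucky organization exists, then every other organization with $r$ offsets has exactly $r$ jobs of depth 1.

For ordinary $i$, let $v_i'$ be the offset of the predecessor of its job of depth 1. Individual rationality gives $v'_i\le v_i\le0$. Let $S=\sum_{i\text{ ordinary}}(v_i-v_i')$.

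**Claim 1.2.** $S\le cD-1$.

*Proof.* Call a big job *low* if its offset is at most 0. There are $N+q+1$ low jobs, with total offset $\sum_{i\in[N]}v_i-(q+1)D$. The ordinary organizations use distinct low jobs as predecessors. Let $-Y\le0$ be the total offset of the remaining low jobs.

If nobody is lucky, then $S=(q+1)D-Y\le cD-1$. Otherwise $q+2$ low jobs remain and $S\le cD-Y$, so it suffices to rule out $Y<1$.

Suppose $Y<1$. All positive offsets are integers larger than $B/4$. The two predecessors of the absorbing organization have total offset at most 0, so both are low. Among the four predecessors of a triplet organization, the positive offsets sum to at most $B+Y$, and hence to at most $B$. Thus at least one of the four is low. Only $q$ low jobs are left, so exactly one is low. The other three have offsets below $B/2$ and are integer jobs. We obtain $q$ disjoint triplets of sum at most $B$, which form a partition. This is a contradiction. ⋄

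Call a machine *regular* if it has at least two big jobs and the first two belong to ordinary organizations. At least $N-1$ machines have an ordinary organization's job at depth 1. At most $11q+6$ big jobs do not belong to ordinary organizations. Hence at most $m-(N-11q-7)=E$ machines are not regular.

Let $z$ be the total size of the customer's jobs that precede the first big job on a regular machine. Each of them delays two jobs of ordinary organizations. Summing the IR constraints of these organizations gives $2z\le S$. Since $X=cD/2-c^2D/N\ge cD/2-1/4$, Claim 1.2 yields $X-z\ge1/4$.

By time $1/(8E)$, the regular machines complete at most $z$ of the customer's work, and the other machines complete at most $1/8$. So at least $K/8$ customer jobs finish later, and the schedule costs at least $K/(64E)$.

The ratio to the bound of Claim 1.1 is $N/(32Ec^2D^2)\ge m/(64Ec^2D^2)>m^{1-\delta}$. ∎

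## 4 Approximate Individual Rationality

### 4.1 The Loss in Efficiency

Any fixed tolerance makes the loss in efficiency independent of $m$.

**Proposition 2.** *For every $\varepsilon>0$, every instance has a $(1+\varepsilon)$-IR schedule with $f_0\le(1+1/\varepsilon)\mathrm{OPT}_0$. This factor is best possible, even for unweighted sums and two organizations.*

*Proof.* Let $C^{\rm lo}$ be the completion times in optimal local schedules, and $C^{\rm g}$ those in an optimal unconstrained schedule. Give job $j$ the deadline $\min\{(1+\varepsilon)C_j^{\rm lo},(1+1/\varepsilon)C_j^{\rm g}\}$, and assign it to its machine in a schedule attaining this minimum. On each machine, the jobs with deadline at most $t$ have total size at most $t/(1+\varepsilon)+t/(1+1/\varepsilon)=t$. Processing them in order of deadline therefore meets all deadlines.

For tightness we again use rational sizes. Let $O_1$ own $m-1$ machines and $(m-1)m$ jobs of size $1/m$. Let $O_2$ own one machine and $m\lceil\varepsilon K\rceil$ jobs of size $1/K$. A machine with load $x$ contributes at least $x^2/2$ to $\sum_jp_jC_j$, so every schedule has $\sum_jp_jC_j\ge((1+\varepsilon)m-1)^2/(2m)$.

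In a $(1+\varepsilon)$-IR schedule, $O_1$ contributes at most $(1+\varepsilon)m/2$ to this sum. Hence $O_2$ has cost at least $K(1+\varepsilon)(\varepsilon m/2-1)$. Running the jobs of $O_2$ first gives total cost $(1+o(1))K\varepsilon^2m/2$ as $K\to\infty$. The ratio of these bounds tends to $1+1/\varepsilon$ as $m\to\infty$. ∎

### 4.2 Algorithmic Results

We turn to our main result, Theorem 2. It solves Budget-MOS up to a factor $1+\varepsilon$ under either of the following conditions.

- **(U1)** The processing times are unary.
- **(U2)** The weights are unary, and $B_i\ge\mathrm{OPT}_i$ for all $i\in[k]$.

The algorithm chooses a deadline for every job. Some jobs, called heads, are so important to their owner that they cannot be postponed. Every organization brings a machine, so the number of heads is linear in $m$. Heads can therefore crowd the machines at only constantly many time scales, and there we guess the structure of the schedule exactly. At all other scales we create spare capacity, which permits a coarse guess and absorbs rounding errors.

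We first need some definitions and five lemmas.

**Conventions.** Let $1/\varepsilon$ be a sufficiently large integer. The notation $O(\cdot)$ hides absolute constants, while "constant" means depending only on $\varepsilon$. Set
$$\theta=1+\varepsilon,\qquad \omega=\varepsilon^{-2},\qquad \Lambda=\theta^\omega\ge\varepsilon^{-4},\qquad \kappa=\varepsilon^3/\Lambda,\qquad\lambda=\varepsilon/\Lambda .$$
Let $G$ be the set of integer powers of $\theta$. We round all sizes up to $G$ and multiply all budgets by $\theta$. This preserves feasibility and every inequality $B_i\ge\mathrm{OPT}_i$. Write $b_{ij}=B_i/w_{ij}$.

Throughout, we assume that some schedule meets all budgets. Let $C^*$ be the completion times of such a schedule without idle time.

**Floors.** The first lemma gives each job a time before which it need not finish.

**Lemma 1.** *In polynomial time one can compute numbers $\ell_j>0$ such that $f_i(\ell)\le\kappa B_i$ for all $i$, and the* densities *$\rho_j=p_j/\ell_j$ satisfy*
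$$\rho:=\sum_j\rho_j=O(\kappa^{-1}m\log|I|).$$

*Proof.* For each $i$ we compute a vector $r_i=(r_{ij})_{j\in J_i}$ with $f_i(r_i)\le B_i$ such that
$$\sum_{j\in J_i}\frac{p_j}{r_{ij}}\le2\sum_{j\in J_i}\frac{p_j}{y_j}\qquad\text{for every positive }y\text{ with }f_i(y)\le B_i.\tag{1}$$
For a makespan, take $r_{ij}=B_i$. For a sum, let $Z=\sum_{j\in J_i}\sqrt{p_jw_{ij}}$, and let $r_{ij}$ be $B_i\sqrt{p_j/w_{ij}}/Z$, rounded down to a rational by a factor of at most 2. The left side of (1) is then at most $2Z^2/B_i$, and (1) follows from the Cauchy–Schwarz inequality.

For a job $j$ of $O_i$, set $\ell_j=\kappa\min\{r_{0j},r_{ij}\}$. Then $\kappa\rho$ is at most the sum of the left sides of (1) over $i=0,\dots,k$.

Under (U1), take $y=C^*$ for all $i$. On each machine, $\sum p_j/C_j^*\le1+\ln\sum_jp_j$, which gives the bound.

Under (U2), let $W$ be the sum of all weights. For each $i$, take a schedule of $J_i$ on $m_i$ machines with $f_i(C)\le B_i$, and put $y_j=(C_j+B_i/W)/2$. Then $f_i(y)\le B_i$. Each of the $m_i$ machines contributes at most $2\int_0^{B_i}dt/(t+B_i/W)=2\ln(1+W)$ to $\sum p_j/y_j$. The bound follows since $\sum_{i=0}^km_i=2m$. ∎

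**Heads and tails.** A job $j$ of $O_i$ is a *head* if $p_j>\kappa b_{ij}$, or if $f_0$ is a sum and $p_j>\kappa b_{0j}$. Otherwise it is a *tail*.

Each sum objective accounts for at most $1/\kappa$ heads. A makespan organization has total size at most $m_iB_i$, so its objective accounts for at most $m_i/\kappa$ heads. Hence there are at most $2m/\kappa$ heads.

The *ceiling* $u_j$ is the minimum, over the two indices $i$ with $j\in J_i$, of
$$\varepsilon^3b_{ij}\ \text{ if $j$ is a tail and $f_i$ is a sum},\qquad\theta^2b_{ij}\ \text{ otherwise}.$$
The *admissible* deadlines of $j$ form the set $D_j=G\cap[\max\{p_j,\ell_j\},u_j]$. A head has only constantly many, since $u_j<\theta^2p_j/\kappa$. All admissible deadlines lie in $T=G\cap[1,\max_ju_j]$, a set of polynomial size.

Call a size $s$ *late* if $f_0$ is the makespan and $\Lambda s>\theta^2B_0$. Since $\Lambda\kappa=\varepsilon^3$,
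$$\Lambda p_j\le u_j\quad\text{for every tail $j$ whose size is not late.}\tag{2}$$

**Packings.** A *pair* $(s,t)\in G^2$ consists of a size $s$ and a deadline $t\ge s$. A *$\varphi$-packing* of a multiset of pairs distributes them among the machines so that, for each machine and each $t$, the pairs with deadline at most $t$ have total size at most $\varphi t$. Processing in order of deadline then finishes each pair $(s,t)$ by time $\varphi t$.

A pair is *long* if $t<\Lambda s$, and *short* otherwise. A short pair has *volume* $\Lambda s/t\le1$. A *$t$-block* is the pair $(t/\Lambda,t)$, of volume 1. The points of $G$ up to $t$ sum to at most $2t/\varepsilon$, which gives the following.

**Observation 1.** *If, for each machine and each $t$, the volume of the short pairs with deadline $t$ grows by at most $b$, then $\varphi$ grows by at most $2b\varepsilon^3$.*

**Lemma 2.** *There are admissible deadlines $d^*_j$ with $f_i(d^*)\le\theta^2B_i$ for all $i$ such that the pairs $(p_j,d_j^*)$ have a $(1+8\varepsilon)$-packing.*

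*Proof.* Round $\max\{C_j^*,\ell_j\}$ up to $t_j\in G$. Then $f_i(t)\le\theta(1+\kappa)B_i\le\theta^2B_i$, and the schedule with completion times $C^*$ gives a 1-packing. If $t_j\le u_j$, let $d_j^*=t_j$.

Otherwise $j$ is a tail and $u_j=\varepsilon^3b_{ij}$ for some sum objective $f_i$. Let $d_j^*$ be $u_j$ rounded down to $G$, and move $j$ to machine number $\max\{i,1\}$. This machine exists because $k\le m$. We have $p_j,\ell_j\le\kappa b_{ij}\le2\kappa\varepsilon^{-3}d_j^*$, so $d_j^*$ is admissible.

Each objective causes at most $2\varepsilon^{-3}$ moves, because a moved job has $w_{ij}t_j>\varepsilon^3B_i$. So each machine receives at most $4\varepsilon^{-3}$ jobs. Its load up to deadline $t$ grows by at most $8\kappa\varepsilon^{-6}t\le8\varepsilon t$. ∎

**Resources and profiles.** A *type* is a long pair $(s,t)$ with $t\in T$, together with a mark "head" or "tail". Each deadline has $2\omega$ types. The *resources* are the types and the points of $T$.

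A job $j$ with deadline $t$ *uses* one unit of its type if $(p_j,t)$ is long. Otherwise it uses an amount of resource $t$ equal to its volume. In both cases it uses at most $\Lambda p_j/t$, which is at most $\Lambda\rho_j$ if $t$ is admissible.

A *profile* $c$ gives each resource a non-negative integer capacity. We identify it with the multiset that has $c_\tau$ copies of the pair of each type $\tau$, and $c_t$ copies of the $t$-block for each $t\in T$.

A point $t\in T$ is *crowded* if

- more than $m/4$ heads have their size in $[t/\Lambda^2,\Lambda t]$, or
- $f_0$ is the makespan and $\Lambda^2t>\theta^2B_0$.

All other points are *sparse*. A type is crowded or sparse according to its deadline. Each head is counted for at most $3\omega+1$ points. If $f_0$ is the makespan, then $\max T\le\theta^2B_0$. So there are at most $8(3\omega+1)/\kappa+2\omega$ crowded points, which is a constant.

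**Agents and plans.** An organization with a sum objective forms one *agent*. Each job of a makespan organization forms an agent by itself.

A *plan* of an agent gives each of its jobs $j$ a probability distribution on $D_j$, concentrated on one point if $j$ is a head. If the agent is an organization $O_i$ with a sum objective, we also require $\sum_{j}w_{ij}\mathbb E[d_j]\le\theta^3B_i$. The resource usage of a plan is its expected usage. If $f_0$ is a sum, the *global cost* of a plan is $\sum_jw_{0j}\mathbb E[d_j]$, summed over the agent's jobs. If $f_0$ is the makespan, all conditions on global cost are omitted.

Set $\beta=1/(24\omega^2)$, $\gamma=\lambda\beta/(24\omega^2\Lambda)$, and $g=\lfloor\gamma m\rfloor$. The next lemma is the structural core of the algorithm.

**Lemma 3.** *In polynomial time one can list a family of profiles containing a profile $c$ with the following properties.*

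1. *The profile has a $(1+9\varepsilon)$-packing.*
2. *There are plans, one per agent, of total global cost at most $\theta^3B_0$, which together use at most $c_\tau$ of each crowded type, at most $c_\tau-g$ of each sparse type, and at most $c_t$ of each $t\in T$.*

*Proof.* Start with the packing of Lemma 2. Let $a_\tau$ and $v_t$ be its usage of type $\tau$ and point $t$. Call a tail type *rare* if $a_\tau<\beta m$. The *window* of $t$ is $G\cap[t/\Lambda,\Lambda t]$. It has at most $3\omega$ points.

*Creating spare capacity.* For each sparse $t$, in increasing order, select a set $M_t$ of $4\omega g$ machines. We exclude a machine if

- it carries a long head with deadline in the window of $t$,
- it carries a job of a rare type with deadline in this window, or
- it belongs to $M_{t'}$ for some $t'\in[t/\Lambda,t)$.

The first rule excludes at most $m/4$ machines, because $t$ is sparse. The second excludes at most $6\omega^2\beta m=m/4$, and the third at most $4\omega^2g$. As $8\omega^2g\le m/2$, enough machines remain.

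From each machine of $M_t$, delete all jobs with deadline in the window of $t$. After all deletions, give each machine of $M_t$ one dummy pair with deadline $t$, so that each of the $2\omega$ types with this deadline gets $2g$ dummies.

Consider a machine and a point $t'$. Its dummies with deadline at most $t'/\Lambda$ have total size at most $2\varepsilon^3t'$. By the third rule, at most one of its dummies has a deadline $t\in(t'/\Lambda,t']$. If there is such a dummy, it has size at most $t'$. In that case the remaining jobs with deadline at most $t'$ all have deadline below $t/\Lambda$, so their total size is at most $2t'/\Lambda$. In both cases the load up to $t'$ is at most $(1+8\varepsilon+2\varepsilon^3)t'$.

*The plans.* Jobs with a given deadline $t'$ are deleted from at most $12\omega^2g$ machines. On each machine they have total size at most $2t'$, and hence usage at most $2\Lambda$. So each resource loses usage at most $24\omega^2\Lambda g\le\lambda\beta m$.

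Let $a'_\tau$ be the number of remaining jobs of type $\tau$. Head types and rare types lose nothing. Therefore $a'_\tau\ge(1-\lambda)a_\tau$ for all $\tau$.

Let every job of type $\tau$, deleted or not, keep $d_j^*$ with probability $a'_\tau/a_\tau$ and take the deadline $\Lambda p_j$ otherwise. Short jobs keep $d^*_j$. If a type of size $s$ loses a job, then $\Lambda s\le\Lambda^2t$ for a sparse $t$, so $s$ is not late. By (2), the new deadlines are admissible.

Each sum objective grows by at most $\lambda\Lambda\sum_jw_{ij}p_j\le\varepsilon B_i$, and so stays below $\theta^3B_i$. The plans use $a'_\tau$ of type $\tau$. They use at most $v_t+\omega\lambda\beta m\le v_t+m$ of point $t$.

*The profile.* Define
$$c_\tau=a'_\tau\ \ (\tau\text{ crowded}),\qquad c_\tau=(g+1)\Big\lfloor\frac{a'_\tau}{g+1}\Big\rfloor+2g\ \ (\tau\text{ sparse}),\qquad c_t=m\Big(\Big\lfloor\frac{v_t}m\Big\rfloor+2\Big).$$
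For sparse $\tau$ we have $a'_\tau+g\le c_\tau\le a_\tau'+2g$. Also $v_t+m\le c_t\le v_t+2m$. This proves property 2, and it shows that the remaining long jobs and the dummies provide places for all long pairs of $c$.

The remaining short jobs with deadline $t$ have volume at least $v_t-m$. On a machine where they have volume $x$, replace them by $\lceil x\rceil+3$ copies of the $t$-block. This provides at least $c_t$ blocks. Observation 1 with $b=4$ gives property 1.

*Counting.* Let $U_t=\sum_{j:\,t\in D_j}\Lambda p_j/t$. This computable number bounds $v_t$, and it bounds $a'_\tau$ for each type $\tau$ with deadline $t$. Summing a geometric series for each job gives $\sum_tU_t\le2\Lambda\rho/\varepsilon$.

The constantly many crowded types have at most $n+1$ possible capacities each. Every other resource with deadline $t$ has at most $1+U_t/(\gamma m)\le\exp(U_t/(\gamma m))$ possible capacities. The product over these resources is at most
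$$\exp\Big(\frac{2(2\omega+1)\Lambda}{\varepsilon\gamma}\cdot\frac\rho m\Big),$$
which is polynomial by Lemma 1. ∎

The last two lemmas let us pack a profile and round a fractional solution.

**Lemma 4 (⋆).** *Given a profile that has a $(1+9\varepsilon)$-packing, one can find a $(1+10\varepsilon)$-packing in polynomial time.*

**Lemma 5 (⋆).** *Let a set of items be partitioned into groups. Each item has a probability distribution on a finite set of options. Each option has one of $H$ labels, where $H$ is constant, and a non-negative vector of $\ell_1$-norm at most $\Delta$. In polynomial time one can choose an option of positive probability for each item such that*

1. *in each group, the number of chosen options with a given label is its expectation rounded up or down, and*
2. *the sum of the chosen vectors differs from its expectation by at most $12H\Delta$ in each coordinate.*

We can now prove the main result.

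**Theorem 2.** *Fix $\varepsilon>0$. For instances of Budget-MOS that satisfy (U1) or (U2), one can in polynomial time either find a schedule with $f_i(C)\le(1+\varepsilon)B_i$ for all $i\in\{0,\dots,k\}$, or correctly report that no schedule meets all budgets.*

*Proof.* It suffices to achieve $1+O(\varepsilon)$. The algorithm first checks the bound on $\rho$ and the bounds on the numbers of heads, and reports infeasibility if one fails. It then tries polynomially many guesses and checks each schedule obtained. It reports infeasibility if none is good enough. So we only need to analyze the correct guesses on a feasible instance.

Guess the profile $c$ of Lemma 3 and pack it using Lemma 4. Call the plans of Lemma 3 the *reference plans*.

**Step 1: guessing the large agents.** A *head assignment* of an agent gives admissible deadlines to its heads. An agent has at most $2/\kappa$ heads, so it has constantly many head assignments. The *signature* of a head assignment is the multiset of crowded head types that it uses. Let the constant $H$ bound the number of signatures, and put $\xi=1/(12H)$.

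We treat global cost as one more resource. The following resources are called *scarce*, and each has a *margin*:

- each crowded tail type $\tau$ with $c_\tau>0$, with margin $\lambda c_\tau$;
- the global cost, with margin $\varepsilon B_0$.

Their number $R$ is bounded by a constant. The sparse types and the points of $T$ have margin $g$.

An agent is *small* if both of the following hold, and *large* otherwise.

- **(S1)** Its jobs satisfy $\Lambda\sum_j\rho_j\le\xi g/2$.
- **(S2)** Its reference plan uses at most $\xi/(2R)$ times the margin of each scarce resource.

The total usage of a scarce resource is at most a constant times its margin. So only constantly many agents violate (S2), and we guess them.

If $g\ge1$, then $g\ge\gamma m/2$, and at most $4\Lambda\rho/(\xi\gamma m)$ agents violate (S1). By Lemma 1, this is at most a constant times $\log|I|$. If $g=0$, all agents are large, but then $m<1/\gamma$ and there are only constantly many heads. In both cases, polynomially many guesses suffice to find the reference head assignments of all large agents.

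Finally, for each signature $\pi$, guess the number $N_\pi$ of small agents whose reference plan has signature $\pi$.

**Step 2: fixing the heads.** We solve a linear program with non-negative variables $y_{ah}$ and $x_{ahjt}$. Here $a$ is an agent, $h$ is a head assignment of $a$, $j$ is a job of $a$, and $t\in D_j$. For a large agent, only the guessed $h$ is allowed. The constraints are:

1. $\sum_hy_{ah}=1$ and $\sum_tx_{ahjt}=y_{ah}$, with $x_{ahj,h(j)}=y_{ah}$ for each head $j$.
2. $\sum_{j,t}w_{ij}\,t\,x_{ahjt}\le\theta^3B_i\,y_{ah}$, if $a$ is an organization $O_i$ with a sum objective.
3. For small $a$, the vector $x_{ah}$ uses at most $y_{ah}\,\xi/(2R)$ times the margin of each scarce resource.
4. The total usage and global cost of $x$ obey the bounds in property 2 of Lemma 3.
5. For each $\pi$, the variables $y_{ah}$ with $a$ small and $h$ of signature $\pi$ sum to $N_\pi$.

The reference plans show that the program is feasible. In any solution, $x_{ah}/y_{ah}$ is a plan whenever $y_{ah}>0$. This determines one plan for each large agent.

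Apply Lemma 5 with the small agents as items, all in one group. The options of $a$ are its plans $x_{ah}/y_{ah}$, with probabilities $y_{ah}$ and with signatures as labels. The vector of a plan lists its usage of each resource that has a margin, divided by that margin. By (S1) and constraint 3, its norm is at most $\xi$.

Hence the usage of each such resource changes by at most its margin. The numbers $N_\pi$ are integers and are preserved, so the usage of crowded head types does not change. Types with capacity 0 remain unused. We now have one plan per agent, and together they satisfy:

- each head type $\tau$ has usage at most $c_\tau$;
- each tail type $\tau$ has usage at most $(1+\lambda)c_\tau$;
- each point $t$ has usage at most $c_t+m$;
- each sum objective $f_i$ has expected value at most $\theta^4B_i$.

All heads now have fixed deadlines.

**Step 3: fixing the tails.** For each tail, divide the probabilities of its long deadlines by $1+\lambda$. This frees probability at most $\lambda$ per job, and every type now respects its capacity. We reassign the freed probability of the tails of size $s$ as follows.

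- If $s$ is not late, move it to the deadline $\Lambda s$. By (2), this respects the ceilings.
- If $s$ is late, then all admissible deadlines of these tails are long. By Lemma 3, the tail types of size $s$ have total capacity at least the number of these tails. So the freed probability can be distributed over their unused capacity. A deadline $t$ given in this way to a job $j$ of $O_i$ satisfies $t\le\theta^2B_0$ and $t<\Lambda s\le\varepsilon^3b_{ij}$. Hence $t\le u_j$. Floors are no longer needed.

Each sum objective grows by at most $\lambda\Lambda\sum_jw_{ij}p_j\le\varepsilon B_i$. The packed profile contains at most $2\Lambda m$ long pairs of size $s$, since their deadlines are below $\Lambda s$. So the usage of the point $\Lambda s$ grows by at most $2\lambda\Lambda m\le m$.

Apply Lemma 5 again, with the tails as items, grouped by size, and with deadlines as options. Within a group, each of the at most $\omega$ long deadlines has its own label, and all short deadlines share one label. The vector of deadline $t$ for job $j$ has

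- the entry $w_{ij}t/(\varepsilon^3B_i)$ for each sum objective $f_i$ with $j\in J_i$, and
- the volume of $(p_j,t)$ as its entry for the point $t$, if this pair is short.

There are at most three non-zero entries. Each is at most 1, for the objectives because $t\le u_j$. So the error is at most $e=36(\omega+1)$ per coordinate.

We obtain deadlines $d_j\le u_j$. The ceilings give $f_i(d)\le\theta^2B_i$ for every makespan. For every sum,
$$f_i(d)\le(\theta^4+\varepsilon+e\varepsilon^3)B_i=(1+O(\varepsilon))B_i .$$
Capacities are integers, so at most $c_\tau$ jobs have type $\tau$. The short jobs with deadline $t$ have volume at most $c_t+2m+e$.

**Step 4: building the schedule.** In the packing of $c$, replace long pairs by the jobs of their type and drop the unused ones. For each $t$, give each machine an allowance equal to its number of $t$-blocks plus $2+e$, and remove the blocks. Assign the short jobs with deadline $t$ greedily, passing to the next machine once the allowance is reached. All of them are assigned, and no allowance is exceeded by more than 1.

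By Observation 1 with $b=3+e=O(\varepsilon^{-2})$, the result is a $(1+O(\varepsilon))$-packing. Processing the jobs in order of deadline gives $C_j\le(1+O(\varepsilon))d_j$, and hence $f_i(C)\le(1+O(\varepsilon))B_i$ for all $i$. ∎

The approximation scheme for individually rational scheduling follows.

**Corollary 1.** *Fix $\varepsilon>0$. Given a rational $\alpha\ge1$ and an instance with unary processing times or unary weights, one can find in polynomial time a $(1+\varepsilon)\alpha$-IR schedule whose global objective is at most $1+\varepsilon$ times that of the best $\alpha$-IR schedule.*

*Proof.* Let $\varepsilon'>0$ satisfy $(1+\varepsilon')^2\le1+\varepsilon$. Using the single-objective schemes from Section 2, compute $B_i\in[\alpha\mathrm{OPT}_i,(1+\varepsilon')\alpha\mathrm{OPT}_i]$ for each $i\in[k]$. Run Theorem 2 with accuracy $\varepsilon'$ for $B_0=1,1+\varepsilon',(1+\varepsilon')^2,\dots$, and return the first schedule found. One is found at the latest when $B_0$ first reaches the value of the best $\alpha$-IR schedule. ∎

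In particular, Corollary 1 applies to $C_\Sigma$-MOS with binary processing times. Its running time cannot be made polynomial in $1/\varepsilon$ unless P = NP. Indeed, schedules without idle time have integer costs, so a tolerance $\varepsilon<1/\max_{i\in[k]}\mathrm{OPT}_i$ enforces exact individual rationality. On the instances of Theorem 1, this tolerance is inverse polynomial.

## 5 Conclusion

For the sum of completion times, exact individual rationality leaves efficient algorithms almost no worst-case advantage over not cooperating, unless P = NP. Any fixed tolerance bounds the loss in efficiency by a constant and admits a polynomial-time approximation scheme.

Several questions remain. Our scheme uses $k\le m$ to bound the number of crowded scales and to place the jobs moved in Lemma 2. Does multi-agent scheduling have an approximation scheme when agents far outnumber machines? Can the exponent of the running time be made independent of $\varepsilon$, and can the processing times and the weights both be binary? Finally, the parameterized questions on $C_\Sigma$-MOS raised by Chen et al. [2025] are not addressed here.

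## References

- F. Afrati, E. Bampis, C. Chekuri, D. Karger, C. Kenyon, S. Khanna, I. Milis, M. Queyranne, M. Skutella, C. Stein, and M. Sviridenko. Approximation schemes for minimizing average weighted completion time with release dates. *FOCS*, 1999.
- A. Agnetis, J.-C. Billaut, S. Gawiejnowicz, D. Pacciarelli, and A. Soukhal. *Multiagent Scheduling: Models and Algorithms*. Springer, 2014.
- J. Beck and T. Fiala. "Integer-making" theorems. *Discrete Applied Mathematics*, 1981.
- J. Chen, M. Durand, and C. Hatschka. Multi-organizational scheduling: Individual rationality, optimality, and complexity. *IJCAI*, 2025.
- J. Cohen, D. Cordeiro, D. Trystram, and F. Wagner. Multi-organization scheduling approximation algorithms. *Concurrency and Computation: Practice and Experience*, 2011.
- R. Conway, W. Maxwell, and L. Miller. *Theory of Scheduling*. Addison-Wesley, 1967.
- D. Cordeiro, P.-F. Dutot, G. Mounié, and D. Trystram. Tight analysis of relaxed multi-organization scheduling algorithms. *IPDPS*, 2011.
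- M. Durand and F. Pascual. Efficiency and equity in the multi organization scheduling problem. *Theoretical Computer Science*, 2021.
- P.-F. Dutot, F. Pascual, K. Rzadca, and D. Trystram. Approximation algorithms for the multi-organization scheduling problem. *IEEE Transactions on Parallel and Distributed Systems*, 2011.
- M. Garey and D. Johnson. *Computers and Intractability*. Freeman, 1979.
- F. Grandoni, R. Ravi, M. Singh, and R. Zenklusen. New approaches to multi-objective optimization. *Mathematical Programming*, 2014.
- D. Hochbaum and D. Shmoys. Using dual approximation algorithms for scheduling problems: Theoretical and practical results. *Journal of the ACM*, 1987.
- R. Karp, F. Leighton, R. Rivest, C. Thompson, U. Vazirani, and V. Vazirani. Global wire routing in two-dimensional arrays. *Algorithmica*, 1987.
- F. Ooshita, T. Izumi, and T. Izumi. The price of multi-organization constraint in unrelated parallel machine scheduling. *Parallel Processing Letters*, 2012.
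- F. Pascual, K. Rzadca, and D. Trystram. Cooperation in multi-organization scheduling. *Concurrency and Computation: Practice and Experience*, 2009.
- M. Skutella and G. Woeginger. A PTAS for minimizing the total weighted completion time on identical parallel machines. *Mathematics of Operations Research*, 2000.

## A Additional Material for Section 4

### A.1 Proof of Lemma 4

Call a distribution of the pairs *locally valid* if, for each machine and each $t\in T$, the pairs with deadline in $(t/\Lambda,t]$ have total size at most $(1+9\varepsilon)t$. Every $(1+9\varepsilon)$-packing is locally valid. Conversely, summing over $t,t/\Lambda,t/\Lambda^2,\dots$ shows that a locally valid distribution is a packing with factor $(1+9\varepsilon)/(1-1/\Lambda)\le1+10\varepsilon$.

We find a locally valid distribution by dynamic programming over $t\in T$ in increasing order. The *pattern* of a machine at $t$ is its multiset of pairs with deadline in $(t/\Lambda,t]$. In a profile, such pairs have size above $t/\Lambda^2$ and come in at most $\omega(\omega+1)$ kinds. So there are constantly many patterns of total size at most $(1+9\varepsilon)t$.

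A state records the number of machines with each such pattern. A transition specifies how many machines pass from each pattern to each compatible pattern at the next point. It must place exactly the pairs of the profile that have the new deadline. Both the states and the transitions number at most $(m+1)^{O_\varepsilon(1)}$ per point. ∎

### A.2 Proof of Lemma 5

We view the probabilities as variables, and call a variable *fractional* if it lies strictly between 0 and 1. Integral variables are never changed.

**Without labels.** We first show that error $2\Delta$ is achievable if labels are ignored. This is the argument of Beck and Fiala [1981] and Karp et al. [1987].

Let $F$ be the set of fractional variables. Call a coordinate *active* if the vectors of the options in $F$ sum to more than $2\Delta$ in it. There are fewer than $|F|/2$ active coordinates. At most $|F|/2$ items have a variable in $F$, since each such item has at least two. Hence some non-zero direction supported on $F$ preserves all item sums and all active coordinates. Move in this direction until a variable becomes integral, and repeat.

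Once a coordinate becomes inactive, only variables in the current set $F$ can still change, each by at most 1. So the coordinate changes by at most $2\Delta$.

**With labels.** Run the same process with three changes. Let $F$ contain only the fractional variables of those groups that have more than $4H$ of them. Call a coordinate active if its sum over $F$ exceeds $4\Delta$. Also preserve the sum of each label in each of these groups.

There are at most $|F|/2$ item equations, fewer than $|F|/4$ label equations, and fewer than $|F|/4$ active coordinates. So the process continues until $F$ is empty. At that point, all label sums are unchanged, each coordinate has changed by at most $4\Delta$, and each group has at most $4H$ fractional variables.

Consider the fractional variables of one group, with all others fixed. Require that they lie in $[0,1]$, that each item sum to 1, and that each label sum lie between the floor and the ceiling of its current value. Each variable belongs to one item and one label, so the constraint matrix is the incidence matrix of a bipartite graph, and the polytope is integral. It has dimension at most $4H$, so we can write the current point as a convex combination of integral points in polynomial time.

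Now regard each group as a single item whose options are these integral points. The vector of such an option is the sum of the vectors of the formerly fractional variables that it sets to 1. Its norm is at most $4H\Delta$. The version without labels chooses one option per group with additional error at most $8H\Delta$. The label counts are as required, and the total error is at most $4\Delta+8H\Delta\le12H\Delta$. ∎
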